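# Privacy Noise Breaks the Helly Barrier in Byzantine-Resilient Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient vector consensus aggregates $n$ messages in $\mathbb R^d$, of which $f$ are Byzantine, into a point that lies in the convex hull of the normal messages, whichever these are. It is classically subject to the Helly condition $n>(d+1)f$. In private learning, however, every normal message carries Gaussian noise. We determine how many agents are then needed. If $R$ is the ratio of the agents' heterogeneity to the noise level, the answer is, up to absolute constants,
$$\min\Big\{df,\ d+f+\frac{fR}{\sqrt{\log(e+fR/(d+f))}}\Big\}.$$
Privacy noise can therefore turn the product $df$ into a sum. A polynomial-time rule attains the second bound, and we find the exact leading constants in two extreme regimes. We also determine the optimal error of such aggregation when the noise level is at most the heterogeneity. Exact containment costs a factor of order $d$ in squared error when the noise is negligible, and moderate noise removes this factor. Finally, on a complete network, we prove that containment holds with high probability throughout non-convex decentralized training.

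## 1 INTRODUCTION

In decentralized distributed machine learning (DML), agents train a common model by exchanging parameters with their neighbors. These exchanges must withstand Byzantine agents and must not expose local data. The ImprovDML framework of Liu *et al.* [1] meets the two requirements with two separate devices. Each normal agent perturbs its message with Gaussian noise, which gives concentrated geo-privacy (CGP). It then applies a resilient vector consensus (RVC) rule, which returns a point in the convex hull of the noisy normal messages.

The second device is expensive. With $d$ model parameters and $f$ Byzantine neighbors, Assumption 6 of [1] asks for more than $(d+1)f$ neighbors. This condition comes from Helly's theorem and is necessary for arbitrary inputs. But the inputs of the RVC rule have already passed through the privacy mechanism, so they are not arbitrary. This suggests a question that, to our knowledge, has not been studied:

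*How much Byzantine resilience does the privacy noise itself provide?*

We answer it with matching upper and lower bounds.

### 1.1 Related Work

We review resilient vector consensus, centerpoints, and private robust aggregation.

In **resilient vector consensus**, the safe area and the condition $n>(d+1)f$ are due to Mendes and Herlihy [2] and to Vaidya and Garg [3]. Abbas *et al.* [4] realized safe points as centerpoints. Later attempts to improve the resilience weaken the validity requirement, replacing the hull by a neighborhood of it [5] or by a ball [6, 7]. We keep exact containment. Cambus and Melnyk [8] showed that, without noise, containment costs a factor $2d$ in a centroid approximation ratio. Our accuracy lower bound uses a similar configuration, which we make robust to noise.

For **centerpoints**, recent polynomial-time algorithms reach depth about $n/d$ [9, 10]. The algorithm in [9] uses a small Gaussian perturbation for computational purposes, and its depth guarantee remains of that order. The dimension-free theorems of Adiprasito *et al.* [11] produce points near convex hulls rather than inside them. Identically distributed Gaussian samples are known to have points of linear depth [12, 13], which is our case $R=0$. We allow arbitrary, different centers. The scale $\sqrt{\log(n/d)}$ in our lemmas is familiar from the work of Gluskin and of Garnaev and Gluskin [14, 15].

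In **private robust aggregation**, Allouah *et al.* [16] used spectral methods to handle isotropic privacy noise, without a containment guarantee. The first phase of our algorithm is the filter of Diakonikolas *et al.* [17]. The idea of treating a high-variance subspace separately comes from [18]. Under heterogeneity $\tau$, a squared error of order $\tau^2f/n$ is unavoidable for every rule [19]. Boudou *et al.* [20] found that strong privacy can improve generalization under Byzantine attacks. Their effect concerns algorithmic stability and differs from the geometric effect studied here.

### 1.2 Main Contributions

- We give a polynomial-time rule that finds a safe point far below the Helly threshold (Theorem 1).
- We determine the number of agents needed for a safe point to exist, up to absolute constants and for all $d,f,R$ (Theorem 2). In two extreme regimes it is $(1+o(1))d$ and $(1+o(1))fR/\sqrt{2\log R}$ (Theorem 3).
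- We show that on a complete network the rule stays safe throughout the iteration of [1], and we bound the learning error (Theorem 4).
- We determine the optimal error of safe aggregation for $R\ge1$. Over a wide range, stronger privacy makes it smaller (Theorem 5).

Section 2 states the problem and the algorithm. Section 3 contains the results and proofs, and Section 4 concludes.

**Basic Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$th basis vector, and $\Phi$ is the standard normal distribution function. The letters $C,c$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. We write $A\asymp B$ if $cB\le A\le CB$. Messages are counted with multiplicity.

**Definition 1** (Safe area [2, 3]). The safe area of $\mathbf x=(x_1,\dots,x_n)$ is
$$\mathcal S(\mathbf x)=\bigcap_{|B|=f}\operatorname{conv}\{x_i:i\notin B\}.$$
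Its points are called *safe*. By separation, $y$ is safe if and only if, for every linear functional $\pi$ and real $t$,
$$\pi(x_i)\le t\text{ for all but at most } f\text{ indices}\ \Longrightarrow\ \pi(y)\le t.\tag{1}$$
Equivalently, every closed halfspace containing $y$ contains more than $f$ messages.

**Definition 2** ($\rho$-CGP [21]). A mechanism $\mathcal M$ is $\rho$-CGP if its Rényi divergences satisfy $D_\alpha(\mathcal M(m)\|\mathcal M(m'))\le\alpha\rho\|m-m'\|^2$ for all $m,m'$ and $\alpha>1$. Adding $N(0,\sigma^2I_d)$ noise gives $\rho=1/(2\sigma^2)$.

## 2 PROBLEM FORMULATION

### 2.1 Network Model

Consider one normal agent of an arbitrary network during one iteration. It receives messages $x_1,\dots,x_n\in\mathbb R^d$. An unknown set $H$ of $h=n-f$ senders is normal, where $1\le f<n$. The other messages are arbitrary and may depend on the normal ones.

For a family $(v_i)_{i\in H}$, let $\bar v$ be its mean and define the seminorm
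$$\operatorname{disp}(v)=\Big(\frac1h\sum_{i\in H}\|v_i-\bar v\|^2\Big)^{1/2}.$$
Let $\Sigma=\frac1h\sum_{i\in H}(x_i-\bar x)(x_i-\bar x)^\top$.

**Assumption 1** (Private messages). For $i\in H$, $x_i=m_i+\sigma g_i$, where $\sigma>0$ and the $g_i$ are independent standard Gaussian vectors. The centers $m_i$ are fixed and satisfy $\operatorname{disp}(m)\le\tau$.

We use the abbreviations
$$R=\frac\tau\sigma=\tau\sqrt{2\rho},\qquad \varepsilon=\frac fn,\qquad \ell=\log\Big(e+\frac n{d+f}\Big),\qquad r=\frac{\sigma\sqrt\ell}2 .$$

**Definition 3** (Resilience threshold). $N(d,f,R)$ is the least $N>f$ with the following property. For all $n\ge N$ and all centers satisfying Assumption 1, with probability at least $0.9$, the safe area is nonempty for every choice of Byzantine messages.

**Definition 4** (Optimal safe error). $\mathcal E$ is the infimum of the numbers $E$ for which some rule returns, with probability at least $0.9$, a safe point $y$ with $\|y-\bar x\|^2\le E$. This must hold for all $H$, all admissible centers, and all Byzantine strategies. The rule may be randomized and may know $f,\sigma,\tau$.

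### 2.2 Algorithm Design

For weights $w\in[0,1]^n$, put
$$\mu_w=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad \Sigma_w=\frac1n\sum_iw_i(x_i-\mu_w)(x_i-\mu_w)^\top .$$
Let $P_w$ be the orthogonal projector onto the eigenspaces of $\Sigma_w$ with eigenvalues above $48\sigma^2$. Define the scores $s_i=\|P_w(x_i-\mu_w)\|^2$ and $V_w=\frac1n\sum_iw_is_i=\operatorname{tr}(P_w\Sigma_w)$.

> **Algorithm 1** (Safe filter). **Input:** $x_1,\dots,x_n$, $f$, $\sigma$.
>
> **Filtering phase.** Start from $w=(1,\dots,1)$. While $\sum_iw_i\ge n-2f$:
> 1. Record $w$. If $V_w=0$, leave the loop.
> 2. Replace each $w_i$ by $w_i\,(1-s_i/\max_{j:w_j>0}s_j)$.
>
> **Trimming phase.** Take the recorded $w$ with the smallest $V_w$, together with its scores. Set $T=r/(32\varepsilon)$.
>
> **Output:** the $w$-weighted mean $y$ of the messages with $s_i\le T^2$ (or $\mu_w$ if their total weight is zero).

Each pass sets at least one more weight to zero, so there are at most $2f+1$ passes. A pass costs $O(nd^2)$ operations and one eigendecomposition. The algorithm does not use $\tau$.

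## 3 MAIN RESULTS

We use three standard facts.

**(F1)** [22] A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. An $h\times d$ standard Gaussian matrix has norm above $\sqrt h+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

**(F2)** Let $\hat\mu$ be the empirical measure of $h$ independent points of $\mathbb R^d$, and let $\mu=\mathbb E\hat\mu$. With probability at least $1-e^{-2ht^2}$, all open or closed halfspaces $A$ satisfy $|\hat\mu(A)-\mu(A)|\le C\sqrt{d/h}+t$. This is the VC bound [22, Ch. 8] combined with McDiarmid's inequality. Neither requires identical distributions.

**(F3)** (Gordon's inequality [23, Thm. 3]) Let $\Gamma\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard Gaussians. For $z,v$ ranging over compact sets and continuous $\psi$,
$$\mathrm P\big\{\min_z\max_v\, z^\top\Gamma v+\psi(z)<t\big\}\le2\,\mathrm P\big\{\min_z\max_v\,\|z\|\langle g',v\rangle+\|v\|\langle g,z\rangle+\psi(z)\le t\big\}.$$

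Two lemmas drive the analysis. The first says that a cloud of private messages cannot end abruptly in any direction.

**Lemma 1.** *Let Assumption 1 hold and $n\ge C(d+f)$. Each of the following properties fails with probability at most $\exp(-c\sqrt{n(d+f)})$. For (P1), no bound on the centers is needed.*

**(P1)** *For every unit vector $u$ and real $t$: if at least $n/4$ normal messages satisfy $\langle u,x_i\rangle\ge t-r$, then more than $f$ normal messages satisfy $\langle u,x_i\rangle>t$.*

**(P2)** *For every orthogonal projector $P$, $\operatorname{tr}(P\Sigma)\le2\tau^2+12\sigma^2\operatorname{rank}P$.*

**Proof.** Apply the CGP inequality with $\alpha=2$ to the inputs $m_i+ru$ and $m_i$. The divergence is at most $r^2/\sigma^2=\ell/4$, so Cauchy–Schwarz gives
$$\mathrm P\{\langle u,x_i\rangle\ge t-r\}^2\le e^{\ell/4}\,\mathrm P\{\langle u,x_i\rangle>t\}.$$
By Jensen's inequality, the same bound holds for the average law $\mu$ of the normal messages.

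Put $q=e^{-\ell}$. Then $(d+f)/(2n)\le q\le(d+f)/n$, so $q$ is as small as we wish. By (F2), the empirical measure $\hat\mu$ is within $q^{1/4}/128$ of $\mu$ on all halfspaces, except with probability $\exp(-ch\sqrt q)$.

On this event, the hypothesis of (P1) gives $\mu\{\langle u,x\rangle\ge t-r\}\ge1/8$. Hence $\mu\{\langle u,x\rangle>t\}\ge q^{1/4}/64$, and
$$\hat\mu\{\langle u,x\rangle>t\}\ge q^{1/4}/128>4q\ge f/h .$$

For (P2), the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ shows that it suffices to have a decomposition
$$x_i=p_i+q_i,\qquad\operatorname{disp}(p)\le\tau,\qquad\frac1h\sum_{i\in H}q_iq_i^\top\preceq6\sigma^2I_d.\tag{2}$$
Take $p_i=m_i$. Since $d\le h/4$, (F1) gives $\frac1h\sum_H g_ig_i^\top\preceq4I_d$ except with probability $e^{-h/8}$. ∎

The second lemma limits the effect of the noise. When $d\gg f$, unused coordinates can be combined to cancel its largest values.

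**Lemma 2.** *There is $C_1\ge1$ such that the following holds with $a=C_1\sigma\sqrt\ell$. Let $n\ge d+f$, $k\ge1$, $k+1\le d/2$, and $U=\operatorname{span}(e_1,\dots,e_{k+1})$. Suppose all $n$ messages have the form $x_i=m_i+\sigma g_i$, with fixed $m_i\in U$ and independent standard Gaussian $g_i$. With probability at least $0.99$, there are linear functionals $\pi_1,\dots,\pi_{k+1}$ such that:*

1. *$\|\pi_j\|\le\sqrt2$, and $\pi_j$ equals the $j$th coordinate on $U$.*
2. *With $\pi_0=(\pi_1+\dots+\pi_k)/k$, for each $0\le j\le k+1$ we have $|\pi_j(x_i-m_i)|\le a$ for all but at most $f/4$ indices $i$.*

**Proof.** Scale to $\sigma=1$, and let $d_0$ be a large absolute constant.

*Case $d\ge d_0f$.* Let $p=d-k-1\ge d/2$. Let $\Gamma$ consist of the last $p$ columns of the $n\times d$ noise matrix, and let $\xi$ be column $j\le k+1$. By the minimax theorem,
$$\Delta:=\min_{\|v\|\le1}\|\xi-\Gamma v\|_\infty=-\min_{\|z\|_1\le1}\max_{\|v\|=1}\big(z^\top\Gamma v-\langle\xi,z\rangle\big).$$
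Apply (F3) conditionally on $\xi$, and write $\xi'=\xi-g\sim N(0,2I_n)$. For $t>0$ we obtain
$$\mathrm P\{\Delta>2t\}\le2\,\mathrm P\Big\{\max_{\|z\|_1\le1}\big(\langle\xi',z\rangle-\|g'\|\|z\|\big)\ge2t\Big\}.$$
Let $\varphi=(\sum_i(|\xi'_i|-t)_+^2)^{1/2}$. Since $\langle\xi',z\rangle\le t+\varphi\|z\|$, the last event forces $\varphi>\|g'\|$.

Choose $t^2=4\log(64n/p)$. Integrating the Gaussian tail gives $\mathbb E\varphi^2\le4ne^{-t^2/4}=p/16$, whereas $\mathbb E\|g'\|\ge\sqrt{p/2}$. The function $\varphi-\|g'\|$ is $\sqrt3$-Lipschitz in $(\xi'/\sqrt2,g')$. So (F1) gives $\mathrm P\{\Delta>2t\}\le2e^{-p/30}$.

The union bound over $j$ is at most $de^{-d/60}\le0.01$ for large $d_0$. Let $v_j$ be a minimizer for column $j$, and set
$$\pi_j(x)=\langle e_j,x\rangle-\langle v_j,x''\rangle,$$
where $x''$ denotes the last $p$ coordinates. Since $d+f\le4p$, we have $2t\le C\sqrt\ell$. There are no exceptional indices, so the bound passes to the average $\pi_0$.

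*Case $d<d_0f$.* Let $\pi_j$ be the $j$th coordinate and $s=\lfloor f/4\rfloor+1$. For each $j\ge0$, the variables $\pi_j(g_i)$ are independent centered Gaussians of variance at most $1$. At least $s$ of them exceed $a$ in absolute value with probability at most $(en\,e^{-a^2/2}/s)^s$.

Since $n/s\le4(d_0+1)e^\ell$, this is at most $\eta^s$, where $\eta\to0$ as $C_1\to\infty$. There are at most $d\le4d_0s$ functionals, and $4d_0s\eta^s\le0.01$ for small $\eta$. ∎

### 3.1 Resilience Analysis

The Helly condition will be replaced by
$$n\ge C_0(d+f),\qquad f\tau\le c_0\,n\sigma\sqrt\ell,\tag{3}$$
where $C_0$ is sufficiently large and $c_0=1/512$. Write $\delta_n=2\exp(-c\sqrt{n(d+f)})$ for the total failure probability in Lemma 1. We take $C_0$ large enough that $\delta_n\le0.1$.

**Theorem 1** (Safe aggregation). *Suppose (3), (P1) and (P2) hold. For every choice of Byzantine messages, the output $y$ of Algorithm 1 lies in the interior of $\mathcal S(\mathbf x)$, and*
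$$\|y-\bar x\|\le C\Big(\sqrt\varepsilon\,(\tau+\sigma)+\frac{\varepsilon\tau^2}{\sigma\sqrt\ell}\Big).\tag{4}$$
*In particular, under Assumption 1 and (3), this holds with probability at least $1-\delta_n$.*

**Proof.** For weights $w$, let $W_H=\sum_{i\in H}w_i$, and let $\nu$ be the $w$-weighted mean of the normal messages. Then
$$W_H(\nu-\mu_w)=-\sum_{i\notin H}w_i(x_i-\mu_w).\tag{5}$$

*Step 1: some recorded $w$ has $V_w\le16\tau^2$.* Call $w$ *balanced* if $\sum_{i\in H}(1-w_i)\le\sum_{i\notin H}(1-w_i)$. The initial vector is balanced. A balanced iterate has $W_H\ge n-2f$, so it is recorded.

Suppose $w$ is balanced and $V_w>16\tau^2$. We have
$$\sum_{i\in H}w_is_i=\sum_{i\in H}w_i\|P_w(x_i-\nu)\|^2+W_H\|P_w(\nu-\mu_w)\|^2 .$$
The first term is at most $h\operatorname{tr}(P_w\Sigma)$. By (P2) and $V_w\ge48\sigma^2\operatorname{rank}P_w$, this is at most $3nV_w/8$. By (5) and Cauchy–Schwarz, the second term is at most $fnV_w/(n-2f)\le nV_w/8$.

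Normal messages thus carry at most half of the weighted score, and the next iterate is again balanced. The loop is finite, so the claim follows.

*Step 2: no $f$ messages have much influence.* Fix the selected $w$, and write $P=P_w$ and $V=V_w\le16\tau^2$. Let $O=\{i:s_i>T^2\}$. By (3),
$$\sum_{i\in O}w_i\le nV/T^2\le n/4 .$$
Hence $W'=\sum_{i\notin O}w_i\ge n/2$. The output is $y=\sum_i\lambda_ix_i$, where $\lambda_i=w_i\mathbf 1\{i\notin O\}/W'\le2w_i/n$.

Whenever $\lambda_i>0$, we have $\|P(x_i-y)\|\le2T$. For a unit vector $u$ and $u'=(I-P)u$,
$$\sum_i\lambda_i\langle u',x_i-y\rangle^2\le\sum_i\lambda_i\langle u',x_i-\mu_w\rangle^2\le96\sigma^2 .$$
A set $B$ of at most $f$ indices has $\lambda$-mass at most $2\varepsilon$. Therefore
$$\sum_{i\in B}\lambda_i\langle u,x_i-y\rangle\le4\varepsilon T+\sigma\sqrt{192\varepsilon}\le r/4,\tag{6}$$
because $4\varepsilon T=r/8$, $r\ge\sigma/2$ and $\varepsilon\le1/C_0$.

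*Step 3: safety.* Suppose $B=\{i:\langle u,x_i-y\rangle>0\}$ has at most $f$ elements for some unit vector $u$. Since $\sum_i\lambda_i\langle u,x_i-y\rangle=0$, (6) also bounds the negative part of this sum by $r/4$.

By Markov's inequality, the indices with $\langle u,x_i-y\rangle\ge-r$ have $\lambda$-mass at least $3/4$. There are thus at least $3n/8$ of them, and at least $n/4$ are normal. Property (P1) with $t=\langle u,y\rangle$ gives $|B|>f$, a contradiction.

So every open halfspace with $y$ on its boundary contains more than $f$ messages. Hence $y$ is interior to each hull in Definition 1.

*Step 4: accuracy.* Both $\|\Sigma\|$ and $\|\Sigma_w\|$ are at most $C(\tau^2+\sigma^2)$, and $W_H\ge n-3f\ge n/2$. Apply Cauchy–Schwarz to (5) and to
$$W_H(\nu-\bar x)=-\sum_{i\in H}(1-w_i)(x_i-\bar x),$$
using $\sum_i(1-w_i)\le2f$. This gives $\|\mu_w-\bar x\|\le C\sqrt\varepsilon(\tau+\sigma)$.

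Finally, $W'(y-\mu_w)=-\sum_{i\in O}w_i(x_i-\mu_w)$. The $P$-component of this vector has norm at most $nV/T$. Its other component has norm at most $(nV/T^2)^{1/2}(48n\sigma^2)^{1/2}$. Substituting $T=\sigma\sqrt\ell/(64\varepsilon)$ proves (4). ∎

**Remark 1.** An interior point is a convex combination of all normal messages with strictly positive coefficients. This is the representation from which [1] builds its row-stochastic mixing matrices.

**Theorem 2** (Resilience threshold). *For all $d,f\ge1$ and $R\ge0$,*
$$N(d,f,R)\asymp\Psi:=\min\Big\{df,\ d+f+\frac{fR}{\sqrt{\ell_R}}\Big\},\qquad\ell_R=\log\Big(e+\frac{fR}{d+f}\Big).$$

**Proof.** *Upper bound.* Helly's theorem gives $N\le(d+1)f+1\le3df$. Now let $n\ge C(d+f+fR/\sqrt{\ell_R})$ and $z=fR/(d+f)$. Then
$$e+\frac n{d+f}\ge\frac{e+z}{\sqrt{\ell_R}}\ge\sqrt{e+z},$$
so $\ell\ge\ell_R/2$. For large $C$, condition (3) holds and Theorem 1 applies.

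*Lower bound.* The Byzantine agents will imitate normal ones, adding independent noise to fixed centers.

Any $d+1$ such messages are almost surely the vertices of a simplex, and its facets have no common point. Together with $N>f$, this shows $N>\max\{d,f\}$.

Let $Q=\min\{df,fR/\sqrt{\ell_R}\}$, so that $\Psi\le d+f+Q$. Put $n=\lfloor c_1Q\rfloor$ with $c_1=1/(16C_1)$. If $n<d+f$, then $\Psi\le C(d+f)$ and we are done.

Otherwise set $k=\lceil2n/f\rceil$. Then $k+1\le4n/f\le d/2$. Also $n\le fR$ implies $\ell\le\ell_R$, and so
$$2ka\le8c_1C_1\tau<\tau .$$
Split the agents into $k$ groups of size at most $\lceil f/2\rceil$, and give group $j$ the center $\tau e_j$. The normal centers have dispersion at most $\tau$.

Work on the event of Lemma 2, and suppose $y$ is safe. For $1\le j\le k$, the bound $\pi_j(x_i)\le a$ fails for at most $\lceil f/2\rceil+\lfloor f/4\rfloor\le f$ indices. By (1), $\pi_j(y)\le a$, and hence $\pi_0(y)\le a$.

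On the other hand, $\pi_0(m_i)=\tau/k$ for all $i$. Applying (1) to $-\pi_0$ gives $\pi_0(y)\ge\tau/k-a>a$, a contradiction. Thus $N>n$, and $N\ge c\Psi$ follows. ∎

**Remark 2.** For bounded $R$, a network of $O(d)$ agents can tolerate a constant fraction of Byzantine agents. The Helly condition would allow only $O(1)$ of them. Rules based on Tverberg partitions do not share this gain, because $n\le(d+1)f$ generic points have no partition into $f+1$ parts whose hulls meet.

### 3.2 Sharp Constants

**Theorem 3** (Leading constants).

1. *If $d\to\infty$ and $f(1+R)=o(d)$, then $N(d,f,R)=(1+o(1))\,d$.*
2. *If $R\to\infty$ and $R\le d\le f/R$, then $N(d,f,R)=(1+o(1))\,fR/\sqrt{2\log R}$.*

**Proof.** Scale to $\sigma=1$ and fix $\eta\in(0,1)$. In both parts we let $\eta\to0$ at the end.

*Part 1.* We know that $N>d$. Let $n\ge(1+\eta)d$, and put $s=\lceil(1-\eta/4)n\rceil$ and $b=s-1-d$. For large $d$, we have $b\ge\eta n/8$.

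We first bound the least singular value $s_{\min}$ of an $(s-1)\times d$ matrix $Y$ that is a fixed matrix plus standard Gaussian noise. We use the random-direction device of Sankar, Spielman and Teng [24].

Let $Y^+$ be the pseudoinverse. For a fixed unit vector $u$,
$$\|(Y^+)^\top u\|^{-1}=\operatorname{dist}(Yu,\,Y(u^\perp)).$$
Given the restriction of $Y$ to $u^\perp$, this is the norm of a shifted standard Gaussian vector in dimension $b+1$. It therefore stochastically dominates a chi variable $\chi_{b+1}$. For an independent standard Gaussian $g\in\mathbb R^d$, it follows that
$$\mathbb E s_{\min}^{-b}\;\mathbb E\chi_1^{b}\le\mathbb E\|(Y^+)^\top g\|^b\le\mathbb E\|g\|^b\;\mathbb E\chi_{b+1}^{-b}.$$
The chi moment formulas give $\mathbb E\|g\|^b\le(d+b)^{b/2}\le n^{b/2}$ and $1/\mathbb E\chi_{b+1}^{-b}=\mathbb E\chi_1^b\ge(cb)^{b/2}$. By Markov's inequality,
$$\mathrm P\{s_{\min}\le\delta\sqrt n\}\le(C\delta/\eta)^b\le4^{-n}\tag{7}$$
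for some $\delta=\delta(\eta)>0$.

Let $A=\{i\in H:\|m_i-\bar m\|\le4R/\sqrt\eta\}$. Then $|A|\ge(1-\eta/16)h\ge(1-\eta/8)n$. For each $s$-subset $J$ of $A$, project the columns of its message matrix onto $\mathbf 1^\perp\subset\mathbb R^J$ and apply (7). With probability at least $1-2^{-n}$,
$$\sum_{i\in J}(\langle u,x_i\rangle-t)^2>\delta^2n$$
for all such $J$, all unit vectors $u$ and all real $t$.

So fewer than $s$ messages of $A$ lie within distance $\delta$ of any hyperplane. If $y$ is the mean of the messages in $A$, then
$$\sum_{i\in A}|\langle u,x_i-y\rangle|\ge\delta\eta n/8\quad\text{for all unit }u.\tag{8}$$

By (F1), the noise matrix has norm at most $3\sqrt n$ with probability $1-o(1)$. The numbers $\langle u,x_i-y\rangle$, $i\in A$, sum to zero. If at most $f$ of them were positive, the left side of (8) would be at most
$$2\big(8fR/\sqrt\eta+3\sqrt{fn}\big)=o(n).$$
This contradicts (8), so $y$ is safe.

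*Part 2, upper bound.* Put $s=R/\log R$ and $b=\sqrt{2(1-\eta)\log R}$. Let $y$ minimize $\sum_{i\in H}\varrho_i$, where $\varrho_i=(\|m_i-y\|^2+s^2)^{1/2}$. Optimality, comparison with $\bar m$, and Jensen's inequality give
$$\sum_{i\in H}\frac{m_i-y}{\varrho_i}=0,\qquad\frac1h\sum_{i\in H}\frac1{\varrho_i}\ge\frac1{\sqrt{R^2+s^2}}.$$

Fix a unit vector $u$ and let $z_i=\langle u,m_i-y\rangle$. For large $R$,
$$(z_i+b)/\varrho_i\le(1+\eta)\Phi(z_i).$$
To verify this, consider three cases.

- If $z_i<-b$, the left side is negative.
- If $|z_i|\le b$, it is at most $2b/s=R^{-1+o(1)}$, while $\Phi(z_i)\ge\Phi(-b)=R^{-1+\eta+o(1)}$.
- If $z_i>b$, it is at most $1+b/s\to1$, while $\Phi(z_i)\ge\Phi(b)\to1$.

Averaging over $i$, the mean law of the normal messages gives every halfspace through $y$ a mass of at least
$$\alpha=\frac b{(1+\eta)\sqrt{R^2+s^2}}.$$
Let $h\ge(1+\eta)f/\alpha$. Then $d/h\le\alpha/R=o(\alpha^2)$. Apply (F2) with $t=\sqrt{\alpha/R}$. With probability at least $1-e^{-2d}$, each such halfspace contains at least $(1-o(1))\alpha h>f$ normal messages. Thus $N\le f+1+(1+\eta)f/\alpha$.

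*Part 2, lower bound.* Take $k=\lfloor R/\sqrt{2\log R}\rfloor\le d$ groups of $\lfloor(1-\eta)f\rfloor$ agents, with centers $Re_1,\dots,Re_k$. All agents add independent noise. The halfspaces
$$A_j=\Big\{x:\langle e_j,x\rangle\ge\frac1k\sum_{i\le k}\langle e_i,x\rangle\Big\},\qquad1\le j\le k,$$
cover $\mathbb R^d$.

A message from outside group $j$ lies in $A_j$ with probability at most $\Phi(-R/k)\le1/R$. The expected number of such messages is at most $kf/R=o(f)$. By Chernoff's bound, with probability at least $1-k2^{-\eta f}\to1$, every $A_j$ contains at most $f$ messages. No point is then safe, so $N>k\lfloor(1-\eta)f\rfloor$. ∎

**Remark 3.** Part 1 says that for bounded $R$, tolerating $o(d)$ Byzantine agents takes asymptotically no more agents than tolerating one. Part 2 is a smoothed centerpoint theorem, in which $(1+o(1))\sqrt{2\log R}/R$ replaces the classical constant $1/(d+1)$.

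### 3.3 Convergence Analysis

During training, the centers depend on earlier noise and earlier attacks, so their dispersion must be controlled. We do this on a complete network, where each normal agent aggregates all $n$ messages, including its own. The iteration of [1] reads
$$x_i(t)=z_i(t)-\gamma\big[\nabla F_i(z_i(t);\xi_i(t))+\sigma g_i(t)\big],\qquad z_i(t+1)=\beta y_i(t)+(1-\beta)x_i(t).$$
Here $z_i(t)$ is the model parameter, $\xi_i(t)$ is a mini-batch, and $g_i(t)$ is fresh standard Gaussian noise. We let $y_i(t)$ be the output of Algorithm 1 at noise level $\gamma\sigma$. Byzantine agents may send different messages to different receivers.

**Assumption 2** (Losses). Each $F_i$, $i\in H$, has an $L$-Lipschitz gradient, and their average satisfies $F\ge F^*$. For all $z$, $\operatorname{disp}((\nabla F_i(z))_i)\le\tau$. Given the past, the mini-batch gradients are independent, unbiased, and within distance $\theta$ of their means.

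The last bound is stronger than a variance bound. On finite datasets it follows from the Lipschitz-in-input condition, Assumption 7 of [1].

**Theorem 4** (Convergence). *Let Assumption 2 hold and put $\zeta=\tau+\theta+\sigma$. Suppose*
$$n\ge C(d+f),\qquad f\zeta\le c\,n\sigma\sqrt\ell,\qquad\tfrac12\le\beta<1,\qquad0<\gamma\le\frac1{8L\sqrt d},$$
*and all normal agents start at $z_0$. There is an event $G$ of probability at least $1-K\delta_n$ on which every $y_i(t)$ with $t<K$ is safe. Moreover,*
$$\mathbb E\Big[\frac{\mathbf 1_G}K\sum_{t<K}\|\nabla F(\bar z(t))\|^2\Big]\le\frac{4(F(z_0)-F^*)}{\gamma K}+\frac{8\gamma L(\theta^2+d\sigma^2)}h+128\gamma^2L^2d\zeta^2+C\Big(\varepsilon\zeta^2+\frac{\varepsilon^2\zeta^4}{\sigma^2\ell}\Big).$$

**Proof.** Separate the accumulated privacy noise by setting
$$q_i(t)=-\gamma\sigma\sum_{t'\le t}(1-\beta)^{t-t'}g_i(t'),\qquad p_i(t)=x_i(t)-q_i(t).$$
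For fixed $t$, the $q_i(t)$ are independent isotropic Gaussians with variance at most $\frac43\gamma^2\sigma^2$ per coordinate.

Let $G_t$ be the event that $x(t)$ satisfies (P1) at noise level $\gamma\sigma$ and that $\frac1h\sum_Hq_i(t)q_i(t)^\top\preceq6\gamma^2\sigma^2I_d$. For the first requirement, apply Lemma 1 conditionally on the past and the current mini-batches. For the second, apply (F1) as in that lemma. This gives $\mathrm P(G_t^c)\le\delta_n$. Let $I_t$ be the indicator of $G_0\cap\dots\cap G_{t-1}$, and let $G=\{I_K=1\}$.

We show by induction that $I_t=1$ implies
$$\operatorname{disp}(p(t))\le4\gamma\zeta,\qquad\operatorname{disp}(z(t))\le4\gamma\zeta\sqrt d.\tag{9}$$
This is clear for $t=0$. Assume (9) and $G_t$. Then (2) holds with $(4\gamma\zeta,\gamma\sigma)$ in place of $(\tau,\sigma)$. By Theorem 1, each $y_i(t)$ is safe and lies within $\gamma\kappa$ of $\bar x(t)$, where
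$$\kappa=C\Big(\sqrt\varepsilon\,\zeta+\frac{\varepsilon\zeta^2}{\sigma\sqrt\ell}\Big).$$
The constants in the hypotheses are chosen so that (3) applies and $\kappa\le\zeta/4$. Hence
$$\operatorname{disp}(z(t+1))\le\tfrac14\gamma\zeta+2\gamma\zeta+\tfrac12\gamma\sigma\sqrt{6d}\le4\gamma\zeta\sqrt d .$$
The next mini-batch gradients therefore have dispersion at most $\tau+\theta+4L\gamma\zeta\sqrt d\le3\zeta/2$. Since
$$p_i(t+1)=\beta y_i(t)+(1-\beta)p_i(t)-\gamma\nabla F_i(z_i(t+1);\xi_i(t+1)),$$
we get $\operatorname{disp}(p(t+1))\le(\frac14+2+\frac32)\gamma\zeta$. This proves (9) and the safety claim.

Write $\nabla_t=\nabla F(\bar z(t))$ and $\Delta_t=F(\bar z(t))-F^*$. Let $\omega_t$ be the average over $H$ of the mini-batch error plus the privacy noise. Given the past, it has mean zero and second moment at most $(\theta^2+d\sigma^2)/h$. When $I_{t+1}=1$,
$$\bar z(t+1)=\bar z(t)-\gamma(\nabla_t+b_t+\omega_t),\qquad\|b_t\|\le b:=\kappa+4L\gamma\zeta\sqrt d .$$
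By smoothness, Young's inequality and $L\gamma\le1/8$, any step of this form leads to a value of $F-F^*$ of at most
$$U_t=\Delta_t-\tfrac\gamma4\|\nabla_t\|^2-\gamma\langle\nabla_t,\omega_t\rangle+\gamma b^2+2L\gamma^2\|\omega_t\|^2 .$$
Taking $b_t=0$ shows that $U_t\ge0$ always. Thus $I_{t+1}\Delta_{t+1}\le I_tU_t$. Take expectations, sum over $t<K$, and use $I_t\ge\mathbf 1_G$. ∎

**Remark 4.** With $\gamma$ of order $K^{-1/2}$, the first three terms vanish as $K$ grows. The last term involves $d$ only through $\ell\ge1$. The rule processes only messages that have already been released, so it consumes no additional privacy budget.

### 3.4 Trade-off between Privacy and Accuracy

The last term of (4) grows as the noise decreases. We now show that this behavior is unavoidable.

**Theorem 5** (Optimal accuracy). *If $\sigma\le\tau$ and $n\ge C\Psi$, then*
$$\mathcal E\asymp\varepsilon\tau^2\,\min\Big\{d,\ 1+\frac{\varepsilon\tau^2}{\sigma^2\ell}\Big\}.$$

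**Proof.** Put $D=\varepsilon\tau^2/(\sigma^2\ell)$. The second condition in (3) reads $\varepsilon D\le c_0^2$. Since $\Psi\ge(d+f)/2$, the hypothesis and the proof of Theorem 2 give
$$n\ge C_0(d+f),\qquad\varepsilon\min\{d,D\}\le c_0^2 .$$

*Upper bound.* If $D\le d$, then (3) holds, and Theorem 1 gives $\mathcal E\le C\varepsilon\tau^2(1+D)$.

If $D>d$, then $b:=n-(d+1)f\ge n/2$. For each set $A$ of $h$ indices, let $Z_A$ consist of the convex combinations of $(x_i)_{i\in A}$ with all coefficients at most $1/b$. Any $d+1$ such index sets share at least $b$ indices. The mean of the shared messages lies in all the corresponding sets $Z_A$.

By Helly's theorem, some $y$ lies in every $Z_A$. This point is safe. If $\lambda_i$ are its coefficients in $Z_H$, then Cauchy–Schwarz and (P2) give
$$\|y-\bar x\|^2\le\Big(h\sum_{i\in H}\lambda_i^2-1\Big)\|\Sigma\|\le\frac{df}b\|\Sigma\|\le Cd\varepsilon\tau^2 .$$

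*Lower bound.* Again the Byzantine agents imitate normal ones. We first recall the standard bound $\mathcal E\ge\varepsilon\tau^2/4$ (cf. [19]).

Take disjoint $f$-sets $B_1,B_2$. Give $B_1$ the center $\tau\sqrt{h/f}\,e_1$ and all other agents the center $0$. Either set can be the Byzantine set under Assumption 1, and the messages have the same law in both cases. With probability at least $1/2$, the two resulting values of $\bar x$ are at distance at least $\tau\sqrt{f/h}$. A rule succeeds in both cases simultaneously with probability at least $0.8$, which gives the bound.

Now let $k=\lfloor c_2\min\{d,D\}\rfloor$ with $c_2=(32C_1)^{-2}$. If $k=0$, the standard bound suffices. Otherwise $k+1\le d/2$ and $kf\le h$.

Put $M=\tau/(2\sqrt{k\varepsilon})$. For $1\le j\le k$, give a separate group of $\lceil f/2\rceil$ normal agents the center $M(e_j+e_{k+1})$. Give all remaining agents the center $0$. The squared dispersion is at most $2M^2kf/h\le\tau^2$, and the choice of $c_2$ ensures $\varepsilon M\ge16a$.

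Work on the event of Lemma 2, and let $y$ be any safe point. As in Theorem 2, $\pi_0(y)\le a$. The functional $\pi_{k+1}-k\pi_0$ vanishes on every center, so it is at most $(k+1)a$ on all but at most $f/2$ messages. By (1),
$$\pi_{k+1}(y)\le(2k+1)a\le3ka .$$

Since $\mathbb E\|\bar g\|^2=d/h$, we have $\|\bar x-\bar m\|\le\sigma/2$ with probability at least $0.99$. In that case $\pi_{k+1}(\bar x)\ge k\varepsilon M/2-a$. Hence, with probability at least $0.98$, every safe point satisfies
$$\sqrt2\,\|y-\bar x\|\ge k\varepsilon M/2-4ka\ge k\varepsilon M/4 .$$
This gives $\mathcal E\ge k\varepsilon\tau^2/128$, as required. ∎

Fix $\tau$ and take $n\ge Cdf$, so that safe points exist at every noise level. Theorem 5 then gives three regimes.

| Noise level | Order of the optimal squared error |
|---|---|
| $\sigma^2\le\varepsilon\tau^2/(d\ell)$ | $d\,\varepsilon\tau^2$ |
| $\varepsilon\tau^2/(d\ell)\le\sigma^2\le\varepsilon\tau^2/\ell$ | $\varepsilon^2\tau^4/(\sigma^2\ell)$ |
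| $\varepsilon\tau^2/\ell\le\sigma^2\le\tau^2$ | $\varepsilon\tau^2$ |

**Remark 5.** In the middle regime the optimal error is proportional to the CGP parameter $\rho$, so privacy and aggregation accuracy improve together. In the last regime, safe rules match the best unconstrained rules up to a constant. Liu *et al.* [1] attribute their accuracy gain to exact containment. In the worst case, containment by itself costs a factor of order $d$, and the privacy noise is what removes this cost. The error here is measured against the noisy mean $\bar x$. The noise in that mean is unbiased, and Theorem 4 shows that it averages out over the iterations.

## 4 CONCLUSIONS

The Gaussian noise that protects the agents' data also enlarges the safe area. We determined the resulting resilience threshold and the optimal accuracy of safe aggregation, and gave a polynomial-time rule that works below the Helly threshold.

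As in [1], containment refers to the transmitted noisy messages. Our lower bounds apply to rules that select from the safe area. The absolute constants have not been optimized, and the algorithm has not been tested numerically. Theorems 1, 2, 3 and 5 apply to each neighborhood of any network, whereas Theorem 4 is proved only for complete networks. Its extension to sparse, time-varying graphs remains open.
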